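\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\LL}{\mathbb{L}}
\DontPrintSemicolon

\title{The Golden Ratio Proximal ADMM with Communication Delays:\\ A Sharp Convergence Criterion on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the golden ratio proximal ADMM (GrpADMM) when the blocks of a separable convex problem are held by the nodes of a network and messages arrive with link-dependent delays. Convergence is governed by one number $D$, the supremum of the \emph{alternating} sums of round-trip delays along walks in the network. Let $\psi>1$ be the averaging parameter. If $(\psi-1)D<1$, then, with suitable local step-sizes, the iterates converge at the usual ergodic and pointwise rates, without smoothness or strong convexity. On a class of networks that includes all trees, the step-sizes need no operator norm. If $(\psi-1)D>1$, the method diverges on a linear system for all sufficiently small step-sizes. The number $D$ is finite exactly when the alternating sum vanishes around every cycle. Hence delaying one link by one iteration can destroy convergence, while delaying all links restores it. For two blocks the criterion is necessary and sufficient, and it also covers a multiplier whose delay varies arbitrarily in time.
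\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem of minimizing $g(x)+f(w)$ subject to $Ax+Bw=b$, in the block form
\begin{equation}\label{eq:model}
\min_{x,w}\ \Phi(x,w):=\sum_{i\in I}g_i(x_i)+\sum_{j\in J}f_j(w_j)
\quad\text{subject to}\quad \sum_{i\sim j}A_{ji}x_i+B_jw_j=b_j\quad(j\in J).
\end{equation}
The functions $g_i$ and $f_j$ are proper, closed and convex on Euclidean spaces. The finite sets $I$ and $J$ are the two sides of a connected bipartite graph, the \emph{network}. We write $i\sim j$ if $(i,j)$ is a link, and $A_{ji}=0$ otherwise. Node $i$ holds $x_i$, and node $j$ holds $w_j$ and the multiplier $y_j$ of its constraint. A single link gives the usual two-block problem. Larger networks arise in graph-fused regression, optimal transport and flow control. We ask what happens to GrpADMM when each node has to work with old values from its neighbours.

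\section{Preliminaries and assumptions}\label{sec:prelim}
The Lagrangian of \eqref{eq:model} is $\LL(x,w,y):=\Phi(x,w)+\ip{y}{Ax+Bw-b}$, and $\Phi^\star$ is the optimal value. Subscripts denote blocks, superscripts denote iterations, and $\nu_j$ is the number of links at $j$. The golden ratio is $\varphi=(1+\sqrt5)/2$. For $\psi>1$ we set
\[
\theta:=\frac{\psi-1}{\psi},\qquad \kappa:=\frac1{\psi-1}=\frac1\theta-1 .
\]

\begin{assumption}\label{ass:basic}
The Lagrangian has a saddle point, and each $B_j$ has full column rank. The block $w_j$ may also be absent.
\end{assumption}

Each link carries two nonnegative integer delays: $d_{ij}$ for the multiplier sent from $j$ to $i$, and $e_{ij}$ for the primal block sent from $i$ to $j$. The \emph{round-trip delay} is $t_{ij}:=d_{ij}+e_{ij}$. We define the \emph{effective delay} of the network by
\begin{equation}\label{eq:D}
D:=\sup\ \bigl(t_{i_1j_1}-t_{i_2j_1}+t_{i_2j_2}-t_{i_3j_2}+\dots+t_{i_pj_p}\bigr),
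\end{equation}
where the supremum is over all walks $i_1\sim j_1\sim i_2\sim\dots\sim i_p\sim j_p$ from $I$ to $J$. Nodes may repeat. Taking $p=1$ shows that $D\ge\max t_{ij}$. An integer array on the links is called \emph{additive} if it has the form $r_i-s_j$ with integers $r_i,s_j$. On a tree every array is additive.

\begin{lemma}\label{lem:D}
The following are equivalent: (i) $D<\infty$; (ii) $(t_{ij})$ is additive; (iii) the alternating sum of $(t_{ij})$ around every simple cycle is zero. In this case $D$ is attained on a simple path, and one can write
\begin{equation}\label{eq:potential}
t_{ij}=r_i-s_j\qquad\text{with}\qquad 0\le r_i\le D,\quad s_j\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Assume (i), and let $r_i\le D$ be the supremum in \eqref{eq:D} over the walks that start at $i$. If $i\sim j\sim i'$, then $r_i\ge t_{ij}-t_{i'j}+r_{i'}$, and the same holds with $i$ and $i'$ exchanged. Thus $s_j:=r_i-t_{ij}$ does not depend on $i\sim j$. Since $r_i\ge t_{ij}$, we obtain \eqref{eq:potential}. If (ii) holds, the sum in \eqref{eq:D} equals $r_{i_1}-s_{j_p}$. It depends only on the end points, which gives (i) and the claim about paths. The same telescoping gives (iii). Finally, assume (iii) and solve $t_{ij}=r_i-s_j$ on a spanning tree. Every other link closes a simple cycle, so it satisfies the equation as well.
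\end{proof}

\section{Literature review}\label{sec:lit}
Golden ratio averaging was introduced by Malitsky \cite{Mal} for variational inequalities. Chang and Yang \cite{CY} carried it over to primal--dual methods, and Chen, Gu and Yang \cite{CGY} to ADMM. With proximal matrices $S=I$ and $T=0$, the latter method reads
\begin{equation}\label{eq:Grp}\tag{GrpADMM}
\left\{
\begin{aligned}
u^k&=\theta x^{k-1}+(1-\theta)u^{k-1},\\
x^k&=\argmin_x\ g(x)+\ip{y^{k-1}}{Ax}+\tfrac1{2\tau}\|x-u^k\|^2,\\
w^k&=\argmin_w\ f(w)+\ip{y^{k-1}}{Bw}+\tfrac\sigma2\|Ax^k+Bw-b\|^2,\\
y^k&=y^{k-1}+\sigma(Ax^k+Bw^k-b).
\end{aligned}\right.
\end{equation}
Soe and Vetrivel \cite{SV} removed $\|A\|$ from the choice of its step-sizes by using local estimates. They also enlarged the range of $\psi$ from $(1,\varphi]$ to $(1,1+\sqrt3)$, and applied the method to graph-fused regression with more than half a million nodes. Later work on adaptive steps and parameter ranges includes \cite{ALiA,STV}. These analyses assume that each update sees the latest values of the other blocks.

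Delays have been studied for many other methods. The projective splitting of Combettes and Eckstein \cite{CE} allows arbitrary bounded delays and needs no norms, but every iteration has a coordination step involving all blocks. The asynchronous ADMM of \cite{CHLW} uses a master node, and ARock \cite{ARock} relies on random activation. For plain message passing with link-dependent delays, convergence is proved in \cite{LL,LP} under strong convexity. In continuous time, constant delays can be neutralized by transforming the messages \cite{HCIL}. For games it is known that delays can destabilize extragradient and optimistic methods, and that extrapolation proportional to the delay compensates for them \cite{AMH,FAA,HIMM}. In congestion control the round-trip delay depends only on the source, and this structure underlies the local stability results of \cite{JT,KV}. We know of no result that determines which patterns of delays a primal--dual method tolerates on general convex problems.

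GrpADMM is a natural candidate for such a result. Its $x$-subproblem has no augmented term, so it splits over the nodes of a graph like those in \cite{SV}. Moreover,
\[
x^k=u^{k+1}+\kappa\,(u^{k+1}-u^k),
\]
so the transmitted point $x^k$ predicts the running average $\kappa$ iterations ahead. This suggests the following question.
\begin{quote}
Which communication delays does GrpADMM tolerate, and can its step-sizes remain norm independent when no node has current global information?
\end{quote}
Our answer has three parts.
\begin{itemize}
\item In Section~\ref{sec:main} we prove convergence of the iterates, with ergodic and pointwise rates, when $(\psi-1)D<1$. There is no coordinator and the messages are the iterates themselves. If $(e_{ij})$ is additive, each node $i$ can start from any step-size and adjust it by a local test.
\item In Section~\ref{sec:sharp} we prove that no restriction to small step-sizes gives convergence when $(\psi-1)D>1$. In particular, one cycle with a nonzero alternating sum rules out every $\psi$. For two blocks we also settle the case of equality, and show that our step-size bound has the best possible order in $D$.
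\item In Section~\ref{sec:ex} we work out some consequences. At $\psi=\varphi$ the two subproblems may be solved in parallel. Small delays can accumulate along a path, and a divergent network can be repaired by slowing down its fast links.
\end{itemize}

\section{Main results}\label{sec:main}
Algorithm~\ref{alg} is \ref{eq:Grp} with delayed messages and one step-size per node. For a vector $v$ in the space of $x_i$, put
\[
\Lambda_i(v):=\sum_{j\sim i}\nu_j\sigma_j\|A_{ji}v\|^2 .
\]

\begin{algorithm}[H]
\caption{GrpADMM with delays and local step-sizes for \eqref{eq:model}}\label{alg}
\KwIn{$\psi>1$, $\mu>0$, $\tau_i^1>0$, $\sigma_j>0$ and $x^0,y^0$. Set $x^k=u^k=x^0$ and $y^k=y^0$ for $k\le0$.}
\For{$k=1,2,\dots$}{
\textbf{Step 1} (Each $i\in I$ computes)
\begin{align*}
u_i^k&=\theta x_i^{k-1}+(1-\theta)u_i^{k-1},\\
x_i^k&=\argmin_x\Bigl\{g_i(x)+\sum_{j\sim i}\ip{y_j^{k-1-d_{ij}}}{A_{ji}x}+\frac1{2\tau_i^k}\|x-u_i^k\|^2\Bigr\}.
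\end{align*}
\textbf{Step 2} (Each $i\in I$ updates, with $v_i^k:=x_i^k-u_i^k$)
\[
\tau_i^{k+1}=\min\bigl\{\tau_i^k,\ \mu\|v_i^k\|^2/\Lambda_i(v_i^k)\bigr\},\qquad\text{and }\tau_i^{k+1}=\tau_i^k\text{ if }\Lambda_i(v_i^k)=0 .
\]
\textbf{Step 3} (Each $j\in J$ computes, with $a_j^k:=\sum_{i\sim j}A_{ji}x_i^{k-e_{ij}}$)
\begin{align*}
w_j^k&=\argmin_w\Bigl\{f_j(w)+\ip{y_j^{k-1}}{B_jw}+\frac{\sigma_j}2\|a_j^k+B_jw-b_j\|^2\Bigr\},\\
y_j^k&=y_j^{k-1}+\sigma_j(a_j^k+B_jw_j^k-b_j).
\end{align*}
}
\end{algorithm}

\begin{remark}\label{rem:steps}
Step 2 adapts the decreasing rule of \cite{SV}. We measure $A$ along $x_i^k-u_i^k$, and we keep $\sigma_j$ fixed so that no step-size has to be communicated. Define
\[
\gamma:=\max_{i}\ \tau_i^1\sum_{j\sim i}\nu_j\sigma_j\|A_{ji}\|^2 .
\]
By induction, $\tau_i^k\ge\tau_i^1\min\{1,\mu/\gamma\}$. Hence $\tau_i^k$ decreases to a limit $\tau_i^\infty>0$, and
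\begin{equation}\label{eq:test}
\Lambda_i(v_i^k)\le\mu\|v_i^k\|^2/\tau_i^\infty\qquad(k\ge1).
\end{equation}
If $\gamma\le\mu$, the step-sizes never change, so the fixed-step method is a special case. A block-diagonal proximal matrix $S\succ0$ is covered by the change of variables $x\mapsto S^{1/2}x$.
\end{remark}

\begin{assumption}\label{ass:delay}
We have $\varepsilon:=\kappa-D>0$, that is, $(\psi-1)D<1$. Further, $\mu\le\theta^3\varepsilon^2/1000$, and one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item The delays are constant and $(e_{ij})$ is additive.
\item The delays are constant and $\gamma\le\bar\gamma$. Here $\bar\gamma>0$ depends only on $\psi$ and $D$, and is fixed in the proof of Lemma~\ref{lem:energy}.
\item There is one link, $e=0$, and the delay $d=d^k$ varies arbitrarily with $k$. In this case $D$ denotes an integer upper bound for $(d^k)$.
\end{enumerate}
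\end{assumption}
In cases (a) and (c), the numbers $\tau_i^1$ and $\sigma_j$ are arbitrary and no norm is needed. The constant $1000$ has not been optimized.

\begin{remark}\label{rem:clock}
In case (a) we may assume that $e_{ij}=0$. Indeed, if $e_{ij}=\alpha_i-\alpha'_j$, relabel iteration $k-\alpha_i$ of node $i$ and iteration $k-\alpha_j'$ of node $j$ as iteration $k$. For all large $k$, the relabelled sequences obey Algorithm~\ref{alg} with delays $(t_{ij},0)$ in place of $(d_{ij},e_{ij})$. The two lemmas below are applied only for large $k$, and relabelling affects neither convergence nor summability.
\end{remark}

Fix a saddle point $(x^\star,w^\star,y^\star)$. In the next two lemmas, $x^k,u^k,w^k,y^k$ denote the iterates \emph{minus} $x^\star,x^\star,w^\star,y^\star$, respectively. Define
\begin{align*}
G_i(x)&:=g_i(x_i^\star+x)-g_i(x_i^\star)+\ip{(A^\top y^\star)_i}{x},\\
F_j(w)&:=f_j(w_j^\star+w)-f_j(w_j^\star)+\ip{y_j^\star}{B_jw},\qquad
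H_j(y):=\sup_w\{-\ip{y}{B_jw}-F_j(w)\}.
\end{align*}
These convex functions are nonnegative and vanish at $0$. The sum $\mathcal G_k:=\sum_iG_i(x_i^k)+\sum_jF_j(w_j^k)$ is the gap $\LL(\cdot,\cdot,y^\star)-\Phi^\star$ at the $k$th iterate. Write
\[
\Delta y^k:=y^k-y^{k-1},\qquad \hat y_{ij}^k:=y_j^{k-1-d_{ij}},\qquad \xi_{ij}^k:=A_{ji}x_i^{k-e_{ij}}.
\]
Step 3 gives $-B_j^\top y_j^k\in\partial F_j(w_j^k)$, so $w_j^k$ attains the supremum defining $H_j(y_j^k)$. Together with the optimality condition of Step 1, this yields
\begin{align}
p_i^k&:=-\sum_{j\sim i}A_{ji}^\top\hat y_{ij}^k-\frac{v_i^k}{\tau_i^k}\in\partial G_i(x_i^k),\label{eq:p}\\
q_j^k&:=\sum_{i\sim j}\xi_{ij}^k-\frac{\Delta y_j^k}{\sigma_j}=-B_jw_j^k\in\partial H_j(y_j^k),\qquad F_j(w_j^k)+H_j(y_j^k)=\ip{q_j^k}{y_j^k}.\label{eq:q}
\end{align}
Since $u^{k+1}=u^k+\theta v^k$, we also have, blockwise and for $\ell\ge0$,
\begin{align}
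\ip{v^k}{x^k}&=\frac1{2\theta}\bigl(\|u^{k+1}\|^2-\|u^k\|^2\bigr)+\Bigl(1-\frac\theta2\Bigr)\|v^k\|^2,\label{eq:id1}\\
x^{k+\ell}-x^k&=v^{k+\ell}-v^k+\theta\sum_{l=0}^{\ell-1}v^{k+l}.\label{eq:id2}
\end{align}

The analyses in \cite{Mal,CY,CGY,SV} compare $x^k$ with $x^{k+1}$. We let each node compare iterates that are further apart, by a distance of its own. In control terms, these comparisons are Zames--Falb multipliers \cite{ZF}.

\begin{lemma}\label{lem:shift}
For integers $k\ge2$, $\ell\ge0$ and $n\ge-1$,
\[
G_i(x_i^k)\le X_i^k+\sum_{j\sim i}P_{ij}^k,\qquad F_j(w_j^k)\le Y_j^k+\sum_{i\sim j}Q_{ij}^k,
\]
where, with the subscripts omitted,
\begin{align*}
X^k&:=-\frac{\ip{v^{k+\ell}}{x^{k+\ell}}}{\tau^{k+\ell}}+\frac{\ip{v^k}{x^{k+\ell}-x^k}}{\tau^k},\\
P^k&:=-\ip{Ax^k}{\hat y^{k+\ell}}-\ip{A(x^{k+\ell}-x^k)}{\hat y^{k+\ell}-\hat y^k},\\
Y^k&:=\frac{\|y^{k-1}\|^2-\|y^k\|^2}{2\sigma}+\frac1\sigma
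\begin{cases}-\frac12\|\Delta y^k\|^2-\sum_{l=1}^n\|\Delta y^{k+l}\|^2,&n\ge0,\\ \frac12\|\Delta y^{k-1}\|^2,&n=-1,\end{cases}\\
Q^k&:=\ip{\xi^k}{y^{k+n}}+
\begin{cases}\sum_{l=1}^n\ip{\xi^{k+l}-\xi^k}{\Delta y^{k+l}},&n\ge0,\\ \ip{\xi^k-\xi^{k-1}}{\Delta y^k},&n=-1.\end{cases}
\end{align*}
\end{lemma}
\begin{proof}
By convexity and $G(0)=0$,
\[
G(x^k)\le G(x^{k+\ell})+\ip{p^k}{x^k-x^{k+\ell}}\le\ip{p^{k+\ell}}{x^{k+\ell}}+\ip{p^k}{x^k-x^{k+\ell}}.
\]
Substituting \eqref{eq:p} gives the first claim. Since $H\ge0$, \eqref{eq:q} gives $F(w^k)\le\ip{q^k}{y^k}+H(y^{k+n})-H(y^k)$. By convexity, the last difference is at most $\sum_{l=1}^n\ip{q^{k+l}}{\Delta y^{k+l}}$ if $n\ge0$, and at most $-\ip{q^{k-1}}{\Delta y^k}$ if $n=-1$. Now substitute \eqref{eq:q}, and use $2\ip{\Delta y^k}{y^k}=\|y^k\|^2-\|y^{k-1}\|^2+\|\Delta y^k\|^2$ and $2\ip{\Delta y^{k-1}}{\Delta y^k}\le\|\Delta y^{k-1}\|^2+\|\Delta y^k\|^2$.
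\end{proof}

The leading terms of $P^k$ and $Q^k$ contain no increment, so they have to cancel on every link. The representation \eqref{eq:potential} is what allows this. Let $L:=\lceil1/\theta\rceil$, so that $D+2\le L$, and put
\begin{gather*}
\|x\|_\tau^2:=\sum_i\frac{\|x_i\|^2}{\tau_i^\infty},\qquad \|y\|_\sigma^2:=\sum_j\frac{\|y_j\|^2}{\sigma_j},\\
Z_k:=\|u^k\|_\tau^2+\|x^k\|_\tau^2+\|y^k\|_\sigma^2,\qquad R_k:=\|v^k\|_\tau^2+\|\Delta y^k\|_\sigma^2 .
\end{gather*}
The Cauchy--Schwarz inequality gives, for all $x$ and $y$,
\begin{equation}\label{eq:bil}
\sum_{i\sim j}|\ip{A_{ji}x_i}{y_j}|\le\Bigl(\sum_i\Lambda_i(x_i)\Bigr)^{1/2}\|y\|_\sigma\le\sqrt\gamma\,\|x\|_\tau\|y\|_\sigma ,
\end{equation}
where the first sum runs over all links.

\begin{lemma}\label{lem:energy}
Let Assumptions \ref{ass:basic} and \ref{ass:delay} hold, with $e_{ij}=0$ in case (a). There are a constant $C_0$, depending only on $\psi$ and $D$, and an index $k_1$, independent of the saddle point, such that
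\begin{equation}\label{eq:energy}
Z_N+\sum_{k=K}^N(\mathcal G_k+R_k)\le C_0\max_{|k-K|\le L}Z_k\qquad\text{for all }N\ge K\ge k_1 .
\end{equation}
\end{lemma}
\begin{proof}
Below, $C\ge1$ denotes constants that depend only on $\psi$ and $D$. Put
\[
I_K:=\max_{|k-K|\le L}Z_k,\qquad M_N:=\max_{K-L\le k\le N}Z_k,\qquad \rho_i^k:=1-\frac{\tau_i^\infty}{\tau_i^k},\qquad \rho_K:=\sum_i\rho_i^K .
\]
Each $\rho_i^k$ decreases to $0$. We take $K$ so large that the recursion holds from iteration $K-L$ on and $\rho_K\le\theta\varepsilon/96$. The terms $\|v^m\|^2$ and $\|\Delta y^m\|^2$ with $m<K+L$ that occur below add up to at most $CI_K$. We therefore track their coefficients only for $m\ge K+L$.

\medskip\noindent\emph{Step 1: choice of the shifts.}
For an integer $h\ge-1$, apply Lemma~\ref{lem:shift} with
\[
\ell_i:=r_i+1+h,\qquad n_j:=s_j+h,
\]
where $r_i,s_j$ are as in \eqref{eq:potential}. In case (c), take instead $\ell:=D+1+h$ and $n:=\ell-1-d^{k+\ell}$, so that $n$ depends on $k$. In all cases $h\le n_j\le\ell_i-1$ on every link. We sum the inequalities over all nodes and over $k=K,\dots,N$, and then average over $h$ as follows.
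\begin{itemize}[nosep]
\item If $\varepsilon\le1$, give $h=0$ the weight $(1+\varepsilon)/2$ and $h=-1$ the weight $(1-\varepsilon)/2$.
\item If $\varepsilon>1$, use only $h=\lfloor(\varepsilon-1)/2\rfloor$.
\end{itemize}
Let $\eta$ be the average of $h+\frac12$, and write $h^+:=\max\{h,0\}$. Since $1/\theta=D+1+\varepsilon$, we have
\begin{equation}\label{eq:h}
\frac\varepsilon6\le\eta\le\frac\varepsilon2,\qquad h^+\le\frac\varepsilon2,\qquad \ell_i\le D+1+h^+<\frac1\theta .
\end{equation}
The largest value of $h$ has weight at least $\frac12$. In Steps 2--4, $h$ is fixed.

\medskip\noindent\emph{Step 2: the links.}
Fix a link and omit its subscripts. We have
\[
\sum_{k=K}^NP^k=\sum_{k=K}^NP^{k-e}+W^N-W^{K-1},\qquad W^N:=\sum_{k=N-e+1}^NP^k .
\]
The terms $W$ vanish in cases (a) and (c). In case (b), each consists of at most $3D$ products $\pm\ip{Ax^m}{y^{m'}}$, with $m,m'$ within distance $L$ of $N$ or of $K$. Applying \eqref{eq:bil} to each pair $(m,m')$ bounds their total over all links by $C\sqrt\gamma\,M_{N+L}$.

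By the choice of the shifts, $\hat y^{k-e+\ell}=y^{k+n}$ and $\hat y^{k-e}=y^{k-1-t}$, where $t=t_{ij}$, or $t=d^k$ in case (c). Hence
\[
P^{k-e}=-\ip{\xi^k}{y^{k+n}}-\sum_{l=-t}^{n}\ip{\xi^{k+\ell}-\xi^k}{\Delta y^{k+l}},
\]
and the first term cancels the first term of $Q^k$. Thus $P^{k-e}+Q^k$ is a sum of terms $\pm\ip{\zeta}{\Delta y^{k+l}}$, where $\zeta$ is a difference of two vectors $\xi^m$. We bound each of them by
\begin{equation}\label{eq:young}
\frac{\theta\eta}{4\nu_j\sigma_j}\|\Delta y^{k+l}\|^2+\frac{\nu_j\sigma_j}{\theta\eta}\|\zeta\|^2 .
\end{equation}
Only indices $-D\le l\le n^+$ occur, each at most twice. Summed over the $\nu_j$ links at $j$, the first parts of \eqref{eq:young} are therefore at most
\begin{equation}\label{eq:costy}
\frac{\theta\eta}{2\sigma_j}\sum_{l=-D}^{n_j^+}\|\Delta y_j^{k+l}\|^2\qquad\text{for each }k.
\end{equation}
Now consider the second parts. The difference $\xi^{k+\ell}-\xi^k$ occurs at most $\ell+D\le2/\theta$ times. The differences $\xi^k-\xi^{k-1}$ and $\xi^{k+l}-\xi^k$ $(1\le l<\ell)$ occur at most once each, and there are at most $1/\theta$ of them. By \eqref{eq:id2} and \eqref{eq:h}, every such difference is a combination of vectors $Av^m$ whose coefficients have absolute sum at most $3$. Its squared norm, summed over $k$, is thus at most $9\sum_{m=K-L}^{N+\ell}\|Av^m\|^2$. Summed over $k$ and over the links at $i$, the second parts are at most
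\begin{equation}\label{eq:costx}
\frac{27}{\theta^2\eta}\sum_{m=K-L}^{N+\ell_i}\Lambda_i(v_i^m)\le\frac{\theta\varepsilon}{6}\sum_{m=K-L}^{N+\ell_i}\frac{\|v_i^m\|^2}{\tau_i^\infty}.
\end{equation}
Here we used \eqref{eq:test}, $\eta\ge\varepsilon/6$ and the bound on $\mu$.

\medskip\noindent\emph{Step 3: the nodes $j\in J$.}
Add \eqref{eq:costy} to $Y_j^k$. Since $\theta\eta<1$, the terms with $h^+<l\le n_j$ have negative coefficients and may be dropped. Apart from the telescoping term, what remains is at most $1/\sigma_j$ times
\[
\frac{\theta\eta}2\sum_{l=-D}^{h^+}\|\Delta y_j^{k+l}\|^2+
\begin{cases}-\frac12\|\Delta y_j^k\|^2-\sum_{l=1}^h\|\Delta y_j^{k+l}\|^2,&h\ge0,\\ \frac12\|\Delta y_j^{k-1}\|^2,&h=-1.\end{cases}
\]
Sum over $k$. By \eqref{eq:h}, the coefficient of $\|\Delta y_j^m\|^2/\sigma_j$ is at most $\frac\eta2-(h+\frac12)$ for $m\le N$, and this bound has average $-\frac\eta2$. For $m>N$ the coefficient is nonpositive.

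\medskip\noindent\emph{Step 4: the nodes $i\in I$.}
First replace both step-sizes in $X_i^k$ by $\tau_i^\infty$. By \eqref{eq:id1} and \eqref{eq:id2}, the result is at most $1/\tau_i^\infty$ times
\[
\frac{\|u^{k+\ell}\|^2-\|u^{k+\ell+1}\|^2}{2\theta}-\Bigl(1-\frac\theta2\Bigr)\|v^{k+\ell}\|^2+\frac{\|v^{k+\ell}\|^2-\|v^k\|^2}2+\frac\theta2\sum_{l=0}^{\ell-1}\bigl(\|v^k\|^2+\|v^{k+l}\|^2\bigr).
\]
Sum over $k$. For $m\le N$, the coefficient of $\|v_i^m\|^2/\tau_i^\infty$ is
\[
-1+\theta\bigl(\ell_i+\tfrac12\bigr)\le-\theta\bigl(\varepsilon-h-\tfrac12\bigr),
\]
and this bound has average at most $-\theta\varepsilon/2$. For $N<m\le N+\ell_i$, the coefficient is at most $-\frac12(1-\theta\ell_i)\le-\theta\varepsilon/4$ for each $h$.

Since $1/\tau_i^k=(1-\rho_i^k)/\tau_i^\infty$, the error made in replacing the step-sizes is
\[
\frac1{\tau_i^\infty}\sum_{k=K}^N\Bigl(\rho_i^{k+\ell}\ip{v_i^{k+\ell}}{x_i^{k+\ell}}-\rho_i^k\ip{v_i^k}{x_i^{k+\ell}-x_i^k}\Bigr)
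\le\frac{\rho_i^K}{2\theta}M_{N+L}+4\rho_K\sum_{m=K}^{N+\ell_i}\frac{\|v_i^m\|^2}{\tau_i^\infty}.
\]
For the first product we used \eqref{eq:id1} and summation by parts, noting that $\rho_i^k$ is nonincreasing. For the second we used \eqref{eq:id2}. Now add this error and \eqref{eq:costx}. As $4\rho_K\le\theta\varepsilon/24$, the coefficients found above are still at most $-\theta\varepsilon/24$: on average for $m\le N$, and for each $h$ when $N<m\le N+\ell_i$.

\medskip\noindent\emph{Step 5: conclusion.}
Let $\delta_K:=\rho_K$ in cases (a) and (c), and $\delta_K:=\rho_K+\sqrt\gamma$ in case (b). From now on $\ell_i$ refers to the largest $h$. Averaging Steps 2--4 gives
\begin{multline*}
\sum_{k=K}^N\mathcal G_k+\frac12\|y^N\|_\sigma^2+\frac\eta2\sum_{m=K+L}^N\|\Delta y^m\|_\sigma^2\\
+\sum_i\frac1{\tau_i^\infty}\Bigl(\frac{\|u_i^{N+\ell_i+1}\|^2}{4\theta}+\frac{\theta\varepsilon}{48}\sum_{m=K+L}^{N+\ell_i}\|v_i^m\|^2\Bigr)\le CI_K+C\delta_KM_{N+L}.
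\end{multline*}
Since $u_i^N=u_i^{N+\ell_i+1}-\theta\sum_{m=N}^{N+\ell_i}v_i^m$ and $x^N=u^N+v^N$, it follows that
\begin{equation}\label{eq:almost}
Z_N+\sum_{k=K}^N(\mathcal G_k+R_k)\le C_1I_K+C_1\delta_KM_{N+L},
\end{equation}
where $C_1\ge1$ depends only on $\psi$ and $D$.

The inequalities $\ip{p_i^k}{x_i^k}\ge0$ and $\ip{q_j^k}{y_j^k}\ge0$, together with \eqref{eq:bil} and $\tau_i^k\le2\tau_i^\infty$, give for $k\ge K$
\[
\|x^k\|_\tau\le\|u^k\|_\tau+2\sqrt\gamma\sum_{l=0}^D\|y^{k-1-l}\|_\sigma,\qquad
\|y^k\|_\sigma\le\|y^{k-1}\|_\sigma+\sqrt\gamma\sum_{l=0}^D\|x^{k-l}\|_\tau .
\]
As $u^k$ is a convex combination of $u^{k-1}$ and $x^{k-1}$, we obtain $M_{N+L}\le C_2(1+\gamma)^{2L}M_N$, where $C_2$ depends only on $\psi$ and $D$. Choose $\bar\gamma\le1$ with $4^LC_1C_2\sqrt{\bar\gamma}\le\frac14$. Since $\rho_K\to0$, in all three cases there is $k_1$ such that
\[
C_1C_2(1+\gamma)^{2L}\delta_K\le\tfrac12\qquad(K\ge k_1).
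\]
This choice does not involve the saddle point. The right side of \eqref{eq:almost} is then at most $C_1I_K+\frac12M_N$. As this holds for every $N\ge K$ and $M_N$ is nondecreasing, we get $M_N\le2C_1I_K$. Hence \eqref{eq:energy} holds with $C_0=2C_1$.
\end{proof}

We now return to the untranslated iterates.

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{ass:basic} and \ref{ass:delay}, the sequence $(x^k,w^k,y^k)$ of Algorithm~\ref{alg} converges to a saddle point of $\LL$, and $\sum_k(\mathcal G_k+R_k)<\infty$.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:clock} and Lemma~\ref{lem:energy}, the series converges and $(u^k,x^k,y^k)$ is bounded. Hence $v^k\to0$ and $\Delta y^k\to0$, and \eqref{eq:id2} gives $x^{k+1}-x^k\to0$. So each delayed value differs from the current one by a null sequence. The multiplier update then shows that $Ax^k+Bw^k-b\to0$. As $B$ is injective, $(w^k)$ is bounded.

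Let $(\bar x,\bar w,\bar y)$ be the limit of a subsequence. It is feasible. Subdifferentials have closed graphs and $\tau_i^k\ge\tau_i^\infty>0$, so the optimality conditions of Steps 1 and 3 give $-A^\top\bar y\in\partial g(\bar x)$ and $-B^\top\bar y\in\partial f(\bar w)$. Thus the limit is a saddle point. Apply Lemma~\ref{lem:energy} to this saddle point, and let $K\to\infty$ along the subsequence. The right side of \eqref{eq:energy} tends to $0$, and hence so does $\sup_{N\ge K}Z_N$. Therefore $(x^k,y^k)\to(\bar x,\bar y)$, and $w^k\to\bar w$ because $B$ is injective.
\end{proof}

\subsection{Sublinear rate of convergence}
\begin{theorem}\label{thm:erg}
Under Assumptions \ref{ass:basic} and \ref{ass:delay}, the averages $\tilde x_N:=\frac1N\sum_{k=1}^Nx^k$ and $\tilde w_N:=\frac1N\sum_{k=1}^Nw^k$ satisfy
\[
|\Phi(\tilde x_N,\tilde w_N)-\Phi^\star|=O(1/N),\qquad \|A\tilde x_N+B\tilde w_N-b\|=O(1/N).
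\]
\end{theorem}
\begin{proof}
Summing the multiplier updates gives
\[
N\,(A\tilde x_N+B\tilde w_N-b)_j=\frac{y_j^N-y_j^0}{\sigma_j}+\sum_{i\sim j}A_{ji}\sum_{k=1}^N\bigl(x_i^k-x_i^{k-e_{ij}}\bigr).
\]
The inner sum telescopes, so the right side is bounded. This proves the second estimate. By convexity, $0\le\LL(\tilde x_N,\tilde w_N,y^\star)-\Phi^\star\le\frac1N\sum_{k\ge1}\mathcal G_k$. Subtracting $\ip{y^\star}{A\tilde x_N+B\tilde w_N-b}$ gives the first.
\end{proof}

\subsection{Pointwise rate of convergence}
We use the residual of \cite{SV},
\[
\mathcal R_k:=\|Ax^k+Bw^k-b\|^2+\dist^2\bigl(0,\partial g(x^k)+A^\top y^k\bigr)+\dist^2\bigl(0,\partial f(w^k)+B^\top y^k\bigr).
\]
\begin{theorem}\label{thm:point}
Under Assumptions \ref{ass:basic} and \ref{ass:delay}, $\sum_k\mathcal R_k<\infty$. In particular, $\min_{k\le N}\mathcal R_k=o(1/N)$.
\end{theorem}
\begin{proof}
The last term of $\mathcal R_k$ is zero. The $j$th block of $Ax^k+Bw^k-b$ equals $\Delta y_j^k/\sigma_j+\sum_{i\sim j}A_{ji}(x_i^k-x_i^{k-e_{ij}})$. The set $\partial g_i(x_i^k)+(A^\top y^k)_i$ contains $-v_i^k/\tau_i^k+\sum_{j\sim i}A_{ji}^\top(y_j^k-y_j^{k-1-d_{ij}})$. By \eqref{eq:id2}, $\mathcal R_k$ is at most a fixed multiple of $R_{k-D}+\dots+R_k$, which is summable by Theorem~\ref{thm:conv}.
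\end{proof}

\section{Sharpness of the delay criterion}\label{sec:sharp}
All counterexamples are linear systems $Ax=0$ with scalar blocks, so $g=0$, $b=0$ and $w$ is absent. Suppose that the step-sizes $\tau_i,\sigma_j$ are constant, and write
\begin{equation}\label{eq:scaled}
A_{ji}=\beta M_{ji}/\sqrt{\tau_i\sigma_j},\qquad\beta>0 .
\end{equation}
Here $M$ is an invertible matrix supported on the links of a subnetwork. All other blocks are zero, so the other nodes do not move and may be ignored. In the variables $x_i/\sqrt{\tau_i}$ and $y_j/\sqrt{\sigma_j}$, the method has unit step-sizes and matrix $\beta M$. Decreasing $\beta$ thus has the same effect as shrinking all step-sizes on a fixed problem. Let $M_d(z)$ and $M_e(z)$ have the entries $M_{ji}z^{-d_{ij}}$ and $M_{ji}z^{-e_{ij}}$.

\begin{lemma}\label{lem:root}
Suppose that the equation
\begin{equation}\label{eq:char}
\det\bigl[(z-1)^2I+\beta^2(z-1/\psi)M_d(z)^\top M_e(z)\bigr]=0
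\end{equation}
has a root $z_0\ne1$ with $|z_0|\ge1$. Then, for all $(x^0,y^0)$ outside a proper subspace, the iterates do not converge. If $|z_0|>1$, they are unbounded.
\end{lemma}
\begin{proof}
Let $\mathbf x(z):=\sum_{k\ge1}(x^k-x^0)z^{-k}$, and define $\mathbf y(z)$ in the same way. The recursion is linear, so these functions are rational, and they satisfy
\[
\begin{pmatrix}\frac{z-1}{z-1/\psi}\,I&\frac\beta zM_d(z)^\top\\[1mm]-\beta M_e(z)&\frac{z-1}z\,I\end{pmatrix}
\begin{pmatrix}\mathbf x(z)\\ \mathbf y(z)\end{pmatrix}
=\frac\beta{z-1}\begin{pmatrix}-M^\top y^0\\ Mx^0\end{pmatrix}.
\]
By \eqref{eq:char} and a Schur complement, the matrix on the left is singular at $z_0$. If the iterates converge, or if they are bounded and $|z_0|>1$, then $\mathbf x$ and $\mathbf y$ have no pole at $z_0$. The vector $(-M^\top y^0,Mx^0)$ then lies in the range of a fixed singular matrix. Since $M$ is invertible, this confines $(x^0,y^0)$ to a proper subspace.
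\end{proof}

The next lemma computes the delay felt by one singular mode. It is an average of the round-trip delays with weights that sum to one but may be negative.

\begin{lemma}\label{lem:mode}
Let $\varsigma>0$ be a simple singular value of $M$, with unit vectors $\chi,\zeta$ such that $M\chi=\varsigma\zeta$ and $M^\top\zeta=\varsigma\chi$. If
\[
\bar t:=\frac1\varsigma\sum_{i\sim j}t_{ij}M_{ji}\,\chi_i\zeta_j>\kappa,
\]
then \eqref{eq:char} has a root with $|z_0|>1$ for every sufficiently small $\beta>0$.
\end{lemma}
\begin{proof}
Near $z=1$, the simple eigenvalue $\varsigma^2$ of $M^\top M$ continues to an analytic eigenvalue $\Xi(z)$ of $M_d(z)^\top M_e(z)$, with
\[
\Xi'(1)=\chi^\top\bigl(M_d'(1)^\top M+M^\top M_e'(1)\bigr)\chi=-\varsigma^2\,\bar t .
\]
It suffices to solve $(z-1)^2+\beta^2(z-1/\psi)\Xi(z)=0$. Put $z=\exp\lambda$ and $\omega:=\beta\varsigma\sqrt\theta$. Then $(z-1)^2/z=\lambda^2(1+O(\lambda^2))$ and $(z-1/\psi)/z=\theta(1+\kappa\lambda+O(\lambda^2))$. The equation becomes $\lambda^2=-\omega^2\Psi(\lambda)$, where $\Psi$ is analytic and $\Psi(\lambda)=1+(\kappa-\bar t)\lambda+O(\lambda^2)$. By the implicit function theorem, $\lambda=\mathrm i\omega\sqrt{\Psi(\lambda)}$ has a solution
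\[
\lambda=\mathrm i\omega+\tfrac12(\bar t-\kappa)\omega^2+O(\omega^3).
\]
Its real part is positive for small $\omega>0$.
\end{proof}

\begin{theorem}\label{thm:div}
Consider any network with constant delays such that $(\psi-1)D>1$, where $D=\infty$ is allowed. For all $\tau_i^1,\sigma_j,\mu>0$ there is a matrix $A_0$, supported on the links, with the following property. For every sufficiently small $\beta>0$, Algorithm~\ref{alg} applied to $\beta A_0x=0$ keeps its step-sizes fixed and has unbounded iterates for almost every starting point.
\end{theorem}
\begin{proof}
We use \eqref{eq:scaled} with $\tau_i=\tau_i^1$. For small $\beta$ we have $\gamma\le\mu$, so the step-sizes are constant. By Lemmas \ref{lem:root} and \ref{lem:mode}, it suffices to find $M$ with $\bar t>\kappa$.

\smallskip\noindent\textbf{Case 1:} $D<\infty$. By Lemma~\ref{lem:D}, there is a simple path $i_1\sim j_1\sim\dots\sim i_p\sim j_p$ with $r_{i_1}-s_{j_p}=D$. Put $M_{j_li_l}=\delta$ and $M_{j_li_{l+1}}=1$. For $\delta=0$, the singular value $0$ is simple, and its right and left singular vectors are the coordinate vectors of $i_1$ and $j_p$. For small $\delta>0$, the matrix is invertible and its least singular value is simple. Up to sign, $\chi$ and $\zeta$ tend to those coordinate vectors as $\delta\to0$. Since $t_{ij}=r_i-s_j$,
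\[
\bar t=\sum_ir_i\chi_i^2-\sum_js_j\zeta_j^2\ \longrightarrow\ D>\kappa .
\]

\smallskip\noindent\textbf{Case 2:} $D=\infty$. By Lemma~\ref{lem:D}, there is a simple cycle $i_1\sim j_1\sim\dots\sim j_p\sim i_{p+1}=i_1$ with $c:=\sum_l(t_{i_lj_l}-t_{i_{l+1}j_l})\ne0$. After reversing the cycle if necessary, $c>0$. Put $M_{j_li_l}=1+\delta$ and $M_{j_li_{l+1}}=-1$, with $\delta>0$. This circulant matrix has the singular values $|1+\delta-z|$, where $z^p=1$. The least one is $\delta$. It is simple, with $\chi=\zeta=(1,\dots,1)/\sqrt p$. Hence
\[
\bar t=\frac1{p\delta}\Bigl(c+\delta\sum_lt_{i_lj_l}\Bigr)\ge\frac c{p\delta},
\]
which exceeds $\kappa$ for small $\delta$.
\end{proof}

\subsection{The two-block problem}
For one link we can treat all step-sizes, as well as the case $(\psi-1)D=1$.

\begin{theorem}\label{thm:two}
Consider one link with constant round-trip delay $D\ge1$, fixed step-sizes $\tau,\sigma$, and the scalar equation $ax=0$ with $a\ne0$. If the iterates converge from every starting point, then
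\[
(\psi-1)D<1\qquad\text{and}\qquad\tau\sigma a^2<\frac{\pi}{\sqrt2\,D}.
\]
\end{theorem}
\begin{proof}
Put $\beta^2=\tau\sigma a^2$ and $\alpha=1/\psi$. The polynomial $\Pi(z):=z^D(z-1)^2+\beta^2(z-\alpha)$ does not vanish at $1$. By Lemma~\ref{lem:root}, all its $D+2$ roots lie in the open unit disc. Hence, with $z=\exp(\mathrm i\omega)$ and $|\omega|\le\pi$, the closed curve
\[
z^{-D-1}\Pi(z)=-|1-z|^2+\beta^2|1-\alpha\bar z|\exp(\mathrm i\vartheta(\omega)),\qquad \vartheta(\omega):=\arg(1-\alpha\bar z)-D\omega,
\]
winds once counterclockwise around $0$. The function $\vartheta$ is odd, and
\[
\vartheta'(\omega)=\frac12\Bigl(\frac{1-\alpha^2}{|1-\alpha\bar z|^2}-1\Bigr)-D .
\]
So $\vartheta'(0)=\kappa-D$, and on $[0,\pi]$ the function $\vartheta$ is strictly concave and less than $\frac\pi2-D\omega$.

The curve meets the positive real axis only where $\vartheta\in2\pi\mathbb Z$. At such a point with $\omega>0$ we have $\vartheta\le0$, hence $\vartheta'<0$, and the crossing is clockwise. By symmetry the same is true for $\omega<0$. Therefore the crossing at $\omega=0$ must be counterclockwise, and there can be no other crossing.

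The first fact forces $\kappa>D$, since otherwise $\vartheta$ is strictly decreasing. Then $\psi<2$, and $\vartheta$ has a zero $\omega_0\in(0,\frac\pi{2D})$. The second fact gives $\beta^2|1-\alpha\bar z|<|1-z|^2$ at $\omega_0$. Since $|1-\alpha\bar z|^2\ge\alpha|1-z|^2$, we conclude that $\beta^2<\sqrt\psi\,\omega_0<\pi/(\sqrt2D)$.
\end{proof}

\begin{remark}
By Theorems \ref{thm:conv} and \ref{thm:two}, the two-block method, with suitably small $\mu$, tolerates every multiplier delay up to $D$ if and only if $(\psi-1)D<1$. For $\psi=1+\frac1{2D}$, Assumption~\ref{ass:delay} allows $\mu=D^2/(1000(2D+1)^3)$. This is of order $1/D$, and by Theorem~\ref{thm:two} no choice of $\psi$ allows a larger order.
\end{remark}

\begin{remark}\label{rem:padmm}
On $ax=0$, the linearized ADMM reads $x^k=x^{k-1}-\tau a(2y^{k-1}-y^{k-2})$, $y^k=y^{k-1}+\sigma ax^k$. If the message $2y^{k-1}-y^{k-2}$ is delayed by $D\ge1$, the characteristic polynomial is $z^D(z-1)^2+2\tau\sigma a^2(z-\frac12)$. This is $\Pi$ with $\psi=2$. By the proof above, it has a root of modulus at least one for all step-sizes.
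\end{remark}

\section{Examples}\label{sec:ex}
The following examples are consequences of the theorems above and involve no numerical experiments.

\subsection{Solving the two subproblems in parallel}
Take one link with $d=0$ and $e=1$. Then $x^k$ uses $y^{k-1}$ and $(w^k,y^k)$ uses $x^{k-1}$, so the two subproblems can be solved at the same time. Here $D=1$, and the method can be made convergent on all problems exactly when $\psi<2$. This range contains the original interval $(1,\varphi]$, but not the upper part of the extended interval $(1,1+\sqrt3)$ of \cite{SV}. On a general network, since $1/(\varphi-1)=\varphi$, the golden ratio itself is admissible exactly when $D\le1$.

\subsection{One slow link is worse than four}
Let $\psi=\varphi$, give all nodes the same small step-size, and consider
\[
\begin{pmatrix}4&-3\\-3&4\end{pmatrix}x=0 .
\]
The method converges if there are no delays. It also converges if $d_{ij}=1$ and $e_{ij}=0$ on all four links. Now let $d_{11}=1$ be the only nonzero delay. The singular value $1$ has $\chi=\zeta=(1,1)/\sqrt2$, so $\bar t=2>\varphi$. Hence the iterates are unbounded for almost every starting point.

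Delays can also accumulate without cycles. A path with $2p-1$ links and round-trip delays $1,0,1,\dots,0,1$ has $D=p$, although no link is delayed by more than one iteration.

\subsection{Repairing a network by waiting}
Suppose that messages carry their iteration number, and that their delays vary arbitrarily below bounds $\bar d_{ij}$ and $\bar e_{ij}$. Let each node hold back early messages, so that the delays in use are
\[
e_{ij}=e_j:=\max_{i'\sim j}\bar e_{i'j},\qquad d_{ij}=r_i-e_j,\qquad\text{where }r_i:=\max_{j'\sim i}(\bar d_{ij'}+e_{j'}).
\]
These choices need only information from neighbours. Both $(e_{ij})$ and $(t_{ij})$ are additive, and $D=\max_ir_i$. So case (a) of Assumption~\ref{ass:delay} applies whenever $(\psi-1)D<1$. In particular, the graph-fused regression problems of \cite{SV} can be solved under arbitrary bounded delays, with norm-independent step-sizes.

\subsection{Flow control}
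Let $x_i$ be the rate of source $i$, let $-g_i$ be its utility, and let $w_j\ge0$ be the unused capacity of resource $j$. In the standard model \cite{JT}, the one-way delays are arbitrary, but $t_{ij}=r_i$ is the round-trip time of the source. Then $D=\max_ir_i$. If $(\psi-1)D<1$, case (b) of Assumption~\ref{ass:delay} gives global convergence on every topology, including for linear and nonsmooth concave utilities.

\section{Conclusion}
The delays that GrpADMM tolerates are determined by the alternating sums \eqref{eq:D}. The method converges for suitable step-sizes if $(\psi-1)D<1$, and small step-sizes cannot save it if $(\psi-1)D>1$. Thus a large value of $\psi$ has a precise cost in robustness, and on a network the balance of the delays matters as well as their size.

We leave the following questions open.
\begin{itemize}
\item We settled the case $(\psi-1)D=1$ only when $D$ is attained on a single link, where Theorem~\ref{thm:two} applies.
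\item If $(t_{ij})$ is additive but $(e_{ij})$ is not, our proof needs a bound on the norms of the local blocks. We do not know whether Step 2 alone suffices.
\item Our bound on $\mu$ has the right order in $D$, but its constant is conservative. The exact step-size region is unknown.
\item We did not treat a proximal term $T\ne0$ in the $w$-subproblem, or delays that vary independently on several links when early messages are not held back.
\end{itemize}

\end{document}
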